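# A Short Proof of the Bandwidth Asymptotics for Density Weighted Average Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schafgans and Zinde-Walsh (2007) describe the density weighted average derivative estimator over the whole range of bandwidths, allowing non-symmetric kernels and densities of limited smoothness. We give a short, self-contained proof of their main theorem. It rests on one formula for a conditional expectation. The value of its integrand at zero bandwidth gives the nonparametric component of the variance, and the first derivative gives the influence function. We work under the original assumptions together with $Ey^2<\infty$, which the original does not state and which cannot simply be omitted. Three printed limits are corrected. The assertions about inefficiency and loss of the parametric rate are proved when the relevant leading constants are non-zero.

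**Keywords:** Density weighted average derivative, U-statistic, small bandwidth, non-symmetric kernel.

**JEL Classification:** C14.

## 1. Introduction

Average derivatives identify the coefficients of a single index model up to scale. Powell, Stock and Stoker (1989), hereafter PSS, introduced the kernel estimator of the density weighted average derivative and found conditions for its asymptotic normality at the parametric rate. Powell and Stoker (1996) expanded its mean squared error in order to select a bandwidth. Schafgans and Zinde-Walsh (2007), hereafter SZW, asked what happens when the density is less smooth or the bandwidth is badly chosen. Their Theorem 1 answers this in each regime. A journal version appeared in 2010; our references to statements and equations are to the 2007 paper.

SZW expand the second moment of the estimator over all patterns of coinciding indices, and adapt the argument of PSS to obtain normality. The shortest earlier route known to us is the Hoeffding decomposition, used for symmetric kernels by Cattaneo, Crump and Jansson (2014). Concise accounts are in Cattaneo, Jansson and Newey (2018, Section 2) and Cattaneo, Farrell, Jansson and Masini (2024, Section 3.1). That route also yields normality for small bandwidths, which SZW's theorem does not assert and we do not prove.

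Even the part of that route needed for SZW's theorem involves three separate calculations besides the decomposition itself:

1. The linear term is integrated by parts against the distribution of the data, and its limit is found from the smoothness of the resulting derivatives.
2. The variance of the quadratic term is expanded, using regularity of $E(y^2|x)$.
3. The estimand is identified with the limiting mean by another integration by parts.

Here all three results come from one formula, (8), and one Lipschitz bound, (1). We never integrate by parts against the distribution of the data, so no boundary terms arise. The argument uses only first derivatives and no regularity of $E(y^2|x)$, and non-symmetric kernels require no extra step. No degenerate term has to be constructed. The only limit theorem for sums that we use is the central limit theorem for i.i.d. vectors.

The individual tools are classical, and the contribution is the reduction to (8). The variance identity (9), which we prove again, is due to Hoeffding (1948), and Powell and Stoker (1996) used it for this estimator. Applying it a second time to the remainder is a textbook device (Serfling, 1980, Section 5.3). The moment identities for $K'$ are familiar from kernel estimation of derivatives (Gasser and Müller, 1984). Dominated convergence under a local envelope is used for related estimators by Newey and McFadden (1994, Section 8) and Ichimura and Newey (2015, Section 5.1).

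Section 2 gives the assumptions and derives the Lipschitz bound. Section 3 states the theorem and lists its differences from the printed version. Section 4 concludes, and the proof is in the Appendix.

## 2. Set-up and assumptions

Let $z_i=(y_i,x_i)$, $i=1,\dots,N$, be independent copies of $z=(y,x)\in R\times R^k$. Write $f$ for the density of $x$, and put $g(x)=E(y|x)$ and $G=gf$. A prime denotes a gradient, written as a column. The assumptions are those of SZW, with their numbering.

**Assumption 1.** *The law of $z$ is dominated by a product measure whose $x$-factor is Lebesgue measure. The support $\Omega$ of $f$ is convex and has non-empty interior $\Omega_0$.*

**Assumption 2.** *$f$ is continuous on $R^k$, zero on $\partial\Omega$ and continuously differentiable on $\Omega_0$. Outside a null set, $g$ is continuously differentiable on $\Omega_0$.*

**Assumption 3.** *(a) $E(y^2|x)$ is continuous. (b) $g'(x)$, $yf'(x)$ and $f'(x)x^T$ are square integrable. For some $0<\alpha\le1$ and all $x,t$,*
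$$\|G'(x+t)-G'(x)\|\le\omega_G(x)\|t\|^\alpha,\qquad\text{where } E[\omega_G^2(x)(1+|y|+\|x\|)]<\infty .$$

**Assumption 4.** *The kernel $K$ is continuously differentiable, vanishes outside $[-1,1]^k$ and integrates to one. It has order $v(K)\ge1$ and is $v(K)$ times differentiable.*

**Assumption 5.** *$f$ belongs to the Hölder Banach space $C_{m+\alpha}(\Omega)$, with $m\ge1$ and $0<\alpha\le1$. Its derivatives of order $m$ have a Hölder modulus $\omega_f(x)$ with $E[\omega_f^2(x)(1+y^2+\|x\|)]<\infty$.*

In particular, $f$ and $f'$ are bounded. (Remark 1 in the Appendix treats a reading of Assumption 5 that does not bound $f'$.) Put $\bar v=\min(m-1+\alpha,\,v(K))>0$.

We assume throughout that $Ey^2<\infty$. This is already part of Assumption 5 when $\omega_f$ is constant, or merely bounded away from zero. Remark 2 shows that otherwise the theorem can fail without it.

These assumptions give a Lipschitz bound. Almost surely, for all $t\in[-1,1]^k$,
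$$|y|\,|f(x+t)-f(x)|+|G(x+t)-G(x)|\le L(z)\|t\|,\qquad\text{with } EL^2(z)<\infty. \tag{1}$$
To see this, take
$$L(z)=|y|\sup_{\Omega_0}\|f'\|+\|G'(x)\|+\sqrt k\,\omega_G(x),$$
and apply the mean value theorem on the segment from $x\in\Omega_0$ to $x+t$. If $x+t\notin\Omega_0$, apply it to $f$ only as far as the first boundary point, where $f$ already equals $f(x+t)=0$. The function $L$ is square integrable by Assumption 3(b), because $Ey^2<\infty$, $G'=g'f+gf'$ almost surely, $f$ is bounded and $g^2\le E(y^2|x)$.

## 3. Density weighted average derivative estimator

The parameter is $\delta_0=E[f(x)g'(x)]$. For a bandwidth $h=h_N\to0$, the PSS estimator is
$$\hat\delta_N=-\frac2N\sum_{i=1}^Ny_i\hat f'(x_i),\qquad \hat f'(x_i)=\frac{1}{(N-1)h^{k+1}}\sum_{j\ne i}K'\Big(\frac{x_i-x_j}{h}\Big).$$
Let $A_i=E[\hat f'(x_i)|z_i]-f'(x_i)$. The last assumption of SZW fixes the order of the bias.

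**Assumption 6.** *$-2h^{-\bar v}E(A_iy_i)$ converges to a finite vector $\mathcal B$.*

Define
$$\varphi(z)=G'(x)-yf'(x)=g'(x)f(x)-(y-g(x))f'(x),$$
so that $E\varphi(z)=\delta_0$. The two variance constants of SZW are
$$\Sigma_1=4E\big[y^2f(x)\mu_2+yG(x)\mu_2^*\big],\qquad \Sigma_2=4\operatorname{Var}\varphi(z),$$
where $\mu_2=\int K'(u)K'(u)^Tdu$ and $\mu_2^*=\int K'(u)K'(-u)^Tdu$.

**Theorem 1.** *Let Assumptions 1–6 hold, let $Ey^2<\infty$, and let $h\to0$. Then*
$$E\hat\delta_N-\delta_0=h^{\bar v}(\mathcal B+o(1)), \tag{2}$$
$$\operatorname{Var}\hat\delta_N=\frac{\Sigma_1+o(1)}{N^2h^{k+2}}+\frac{\Sigma_2+o(1)}{N}, \tag{3}$$
$$\sqrt N(\hat\delta_N-E\hat\delta_N)\xrightarrow{d}\mathcal N(0,\Sigma_2)\quad\text{if } Nh^{k+2}\to\infty. \tag{4}$$

*Distinguish the cases (a) $2\bar v>k+2$, (b) $2\bar v=k+2$ and (c) $2\bar v<k+2$. With $C,C_1,C_2\in(0,\infty)$, the mean and variance of $r_N(\hat\delta_N-\delta_0)$ have the following limits.*

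| Case | Bandwidth | $r_N$ | Mean | Variance |
|---|---|---|---|---|
| (a)i, (b)i | $Nh^{k+2}\to0$ | $Nh^{(k+2)/2}$ | $0$ | $\Sigma_1$ |
| (a)ii | $Nh^{k+2}\to C$ | $\sqrt N$ | $0$ | $C^{-1}\Sigma_1+\Sigma_2$ |
| (b)ii | $Nh^{k+2}\to C$ | $\sqrt N$ | $\sqrt C\,\mathcal B$ | $C^{-1}\Sigma_1+\Sigma_2$ |
| (a)iii | $Nh^{k+2}\to\infty$, $Nh^{2\bar v}\to0$ | $\sqrt N$ | $0$ | $\Sigma_2$ |
| (a)iv | $Nh^{k+2}\to\infty$, $Nh^{2\bar v}\to C_1^2$ | $\sqrt N$ | $C_1\mathcal B$ | $\Sigma_2$ |
| (a)v, (b)v | $Nh^{2\bar v}\to\infty$ | $h^{-\bar v}$ | $\mathcal B$ | $0$ |
| (c)i | $N^2h^{k+2+2\bar v}\to0$ | $Nh^{(k+2)/2}$ | $0$ | $\Sigma_1$ |
| (c)ii | $N^2h^{k+2+2\bar v}\to C_2^2$ | $Nh^{(k+2)/2}$ | $C_2\mathcal B$ | $\Sigma_1$ |
| (c)iii | $N^2h^{k+2+2\bar v}\to\infty$ | $h^{-\bar v}$ | $\mathcal B$ | $0$ |

*In (a)iii and (a)iv, $r_N(\hat\delta_N-\delta_0)$ converges in distribution to the normal law with the listed mean and variance. In (a)v, (b)v and (c)iii it converges in probability to $\mathcal B$.*

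*If $\Sigma_1\ne0$, then $N\operatorname{tr}\operatorname{Var}\hat\delta_N\to\infty$ in (a)i, (b)i and (c)i. If also $\mathcal B\ne0$, then in case (c) $NE\|\hat\delta_N-\delta_0\|^2\to\infty$ for every sequence $h\to0$.*

**Proof.** See the Appendix.

This covers every case of Theorem 1 of SZW, and their side condition $N^2h^{k+2}\to\infty$ is not needed. Three limits differ from the printed ones. Each correction is also forced by SZW's own equations (6) and (8).

- In (a)ii and (b)ii the coefficient of $\Sigma_1$ is $C^{-1}$. It is printed as $C$.
- In (b)ii we have $Nh^{2\bar v}=Nh^{k+2}\to C$, so the limiting mean is $\sqrt C\mathcal B$. It is printed as zero, and the uncentred second moment changes accordingly.
- In (c)ii, $\Sigma_1$ is the limiting variance. It is printed as the uncentred second moment, whose limit is $\Sigma_1+C_2^2\mathcal B\mathcal B^T$.

The last paragraph of the theorem makes precise SZW's verbal statements on inefficiency and loss of the parametric rate. Some non-degeneracy is needed there: if $g\equiv0$, the estimator is unbiased and attains the parametric rate even in case (c). The condition on $\Sigma_1$ is mild. Since $|\operatorname{tr}\mu_2^*|\le\operatorname{tr}\mu_2$, we have $\operatorname{tr}\Sigma_1\ge4E[\operatorname{Var}(y|x)f(x)]\operatorname{tr}\mu_2$, which is positive unless $y=g(x)$ almost surely.

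## 4. Conclusions

The two variance constants come from the value and the first derivative, at $h=0$, of a single function. With $Ey^2<\infty$, the variance expansion and the normal limit therefore follow from first derivatives and the bound (1), for symmetric and non-symmetric kernels alike. Higher smoothness and the order of the kernel matter only through the bias in Assumption 6.

## 5. Appendix

Write the estimator as an average over pairs. With $u_{ij}=(x_i-x_j)/h$,
$$\hat\delta_N=\binom N2^{-1}\sum_{i<j}p_{ij},\qquad p_{ij}=-h^{-k-1}\big[y_iK'(u_{ij})+y_jK'(u_{ji})\big]. \tag{5}$$
Each $p_{ij}$ is square integrable, since $K'$ is bounded and $Ey^2<\infty$.

**Lemma 1.** *Under Assumptions 1–5 and $Ey^2<\infty$, as $h\to0$,*
$$E(p_{12}|z_1)\to\varphi(z_1)\quad\text{in mean square}, \tag{6}$$
$$2h^{k+2}E(p_{12}p_{12}^T)\to\Sigma_1. \tag{7}$$

**Proof.** Given $z_1$, the vector $u_{12}=-u_{21}$ has density $h^kf(x_1-hu)$, and $E(y_2|z_1,u_{12}=u)=g(x_1-hu)$. Hence, for every bounded function $w$,
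$$E[p_{12}\,w(u_{12})|z_1]=-\frac1h\int V_h(z_1,u)\,w(u)\,du, \tag{8}$$
where
$$V_h(z,u)=yf(x-hu)K'(u)+G(x-hu)K'(-u).$$
The function $V_h$ vanishes for $u\notin[-1,1]^k$. By (1), $\|V_h-V_0\|\le chL(z)$ for $h\le1$, with $c$ depending only on $K$ and $k$.

*Take $w=1$.* Because $K$ has compact support and integrates to one, $\int K'(u)du=0$ and $\int K'(u)u^Tdu=-I$. The first identity gives $\int V_0\,du=0$. Almost surely $f$ and $G$ are differentiable at $x_1$, and then dominated convergence and the second identity give
$$E(p_{12}|z_1)=-\int\frac{V_h-V_0}{h}\,du\;\to\;\int\big[K'(u)u^Ty_1f'(x_1)+K'(-u)u^TG'(x_1)\big]du=\varphi(z_1).$$
The left side is bounded in norm by $2^kcL(z_1)$, so the convergence also holds in mean square. This is (6).

*Take for $w$ the components of $K'$.* By symmetry in the two observations, the two terms of $p_{12}$ in (5) have the same cross moment with $p_{12}$. So (8) gives
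$$2h^{k+2}E(p_{12}p_{12}^T)=-4hE\big[y_1K'(u_{12})p_{12}^T\big]=4E\int yK'(u)V_h(z,u)^Tdu .$$
Replacing $V_h$ by $V_0$ turns the right side into $\Sigma_1$, with an error of order $hE[|y|L(z)]=O(h)$. This is (7). ∎

**Proof of Theorem 1.**

*Mean.* By the definition of $A_i$ and Assumption 6,
$$E\hat\delta_N=-2E[yf'(x)]+h^{\bar v}(\mathcal B+o(1)).$$
By (6), $E\hat\delta_N=Ep_{12}\to E\varphi(z)=\delta_0$. Comparing the limits gives $-2E[yf'(x)]=\delta_0$, and (2) follows.

*Variance.* Let $a_{ij}=a(z_i,z_j)$ be symmetric and square integrable, and let $U$ be its average over pairs. By exchangeability, $\operatorname{Var}U=\operatorname{Cov}(a_{12},U)$. Pairs disjoint from $\{1,2\}$ contribute nothing to this covariance. Each of the $2(N-2)$ pairs sharing exactly one index with $\{1,2\}$ has covariance $\operatorname{Var}E(a_{12}|z_1)$ with $a_{12}$, as conditioning on the shared observation shows. Thus
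$$\operatorname{Var}U=\frac{2\operatorname{Var}a_{12}+4(N-2)\operatorname{Var}E(a_{12}|z_1)}{N(N-1)}. \tag{9}$$
Take $a_{ij}=p_{ij}$. Since $Ep_{12}$ is bounded, Lemma 1 turns (9) into (3).

*Normality.* Now take $a_{ij}=p_{ij}-\varphi(z_i)-\varphi(z_j)$, so that $U=\hat\delta_N-2N^{-1}\sum_i\varphi(z_i)$. By Lemma 1, $\operatorname{Var}a_{12}=O(h^{-k-2})$ and $\operatorname{Var}E(a_{12}|z_1)\to0$. If $Nh^{k+2}\to\infty$, then (9) gives $N\operatorname{Var}U\to0$. Hence
$$\sqrt N(\hat\delta_N-E\hat\delta_N)=\frac2{\sqrt N}\sum_{i=1}^N(\varphi(z_i)-\delta_0)+o_p(1),$$
and the i.i.d. central limit theorem gives (4).

*The cases.* Put $\rho=Nh^{k+2}$ and $\tau=Nh^{2\bar v}$. Then $\tau=o(\rho)$ in (a), $\tau=\rho$ in (b), and $\rho=o(\tau)$ in (c). By (2) and (3), $\sqrt N(\hat\delta_N-\delta_0)$ has
$$\text{mean }\ \sqrt\tau\,(\mathcal B+o(1))\qquad\text{and variance }\ \rho^{-1}(\Sigma_1+o(1))+\Sigma_2+o(1). \tag{10}$$

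- The rows with $r_N=\sqrt N$ are read directly from (10). Normality in (a)iii and (a)iv follows from (4).
- For $r_N=Nh^{(k+2)/2}=\sqrt{N\rho}$, the mean is $\sqrt{\rho\tau}(\mathcal B+o(1))$ and the variance is $\Sigma_1+o(1)+O(\rho)$. In (a)i and (b)i both $\rho$ and $\tau$ tend to zero. In (c)i and (c)ii, $\rho\tau$ tends to $0$ or $C_2^2$, and $\rho\to0$ because $\rho^2=o(\rho\tau)$.
- For $r_N=h^{-\bar v}=\sqrt{N/\tau}$, the mean tends to $\mathcal B$ and the variance is $O((\rho\tau)^{-1}+\tau^{-1})$. This tends to zero, since eventually $\rho\ge\tau\to\infty$ in (a)v and (b)v, and $\tau^2\ge\rho\tau\to\infty$ in (c)iii. Chebyshev's inequality gives convergence in probability.

Finally, $\Sigma_1$ is positive semidefinite by (7), so $\Sigma_1\neq0$ implies $\operatorname{tr}\Sigma_1>0$. The variance in (10) then has divergent trace whenever $\rho\to0$. If also $\mathcal B\ne0$, then $NE\|\hat\delta_N-\delta_0\|^2$ is eventually at least a positive multiple of $\tau+\rho^{-1}\ge2\sqrt{\tau/\rho}$, which diverges in case (c). ∎

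The two remarks below concern the hypotheses and are not part of the proof.

**Remark 1.** One might read Assumption 5 as bounding only $f$, while granting the Taylor expansion that SZW use (their equation (1)). That expansion gives, on $[-1,1]^k$,
$$|f(x+t)-P_x(t)|\le c\,\omega_f(x)\|t\|^{m+\alpha},$$
with $P_x$ a polynomial of degree at most $m$. Then $P_x$ is bounded on the cube by a multiple of $1+\omega_f(x)$. So are its coefficients, since all norms on this space of polynomials are equivalent. Our bound (1) therefore holds with a multiple of $1+\omega_f(x)$ in place of $\sup\|f'\|$, and the proof is unchanged.

**Remark 2.** The condition $Ey^2<\infty$ cannot be omitted, even when $\Sigma_1$ and $\Sigma_2$ are finite. Let $k=1$, let $f(x)$ be proportional to $(1+x^2)^{-3/4}\sin^2x$, and let $y=\sigma(x)\varepsilon$ with $\varepsilon$ standard normal and independent of $x$. Choose $\sigma$ continuous and zero outside the intervals $I_n=[n\pi+\frac1{2n},\,n\pi+\frac1n]$, $n\ge1$, with $\int_{I_n}\sigma^2f=\sqrt n$.

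Here $G=0$ and $\mathcal B=0$. Both $f'$ and $f''$ are $O((1+|x|)^{-3/2})$. Treating increments below and above $(1+|x|)/2$ separately shows that, for $m=\alpha=1$, a multiple of $(1+|x|)^{-1}$ serves as $\omega_f$. Since $\sum_n\sqrt n\,n^{-2}<\infty$, Assumptions 1–6 hold and $\Sigma_2$ is finite. So is $\Sigma_1$, because $f=O(n^{-7/2})$ on $I_n$.

Now fix $N$ and $h$. Given $x_1\in I_n$ with $n$ large, $K'(u_{12})$ has second moment of exact order $n^{-3/2}$ and mean $O(n^{-3/2})$. Thus $\operatorname{Var}(\hat f'(x_1)|x_1)$ is at least a positive multiple of $n^{-3/2}$. As $\sum_n\sqrt n\,n^{-3/2}$ diverges,
$$E\hat\delta_N^2=\frac4N E\big[\sigma^2(x_1)\hat f'(x_1)^2\big]=\infty .$$
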